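\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Decentralized Control under Denial-of-Service:\\
Maximal Resilience for Linear Processes\\ with Non-Resonant Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a known linear process controlled by several stations that share a clock but need not communicate. Each station drives its own actuators directly and receives noisy samples of its own outputs, over channels subject to independent Denial-of-Service (DoS) attacks. For one station that measures the whole state, Feng and Tesi attained the optimal bound $1/T+\Delta/\tau_D<1$ on DoS duration and frequency. We assume that the sampling period $\Delta$ is non-resonant, which excludes at most countably many values. We prove that every process the stations can stabilize without attacks can then be stabilized under this same bound on each channel. A single linear time-varying controller works for all such attacks without knowing their parameters. It gives exponential stability with a finite, though possibly very large, noise gain. We also prove that if an exponentially unstable eigenvalue is a pole of no station's own transfer matrix, then no finite-order linear controller with a periodic clock and a bounded memory of the attack attains the bound.
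\end{abstract}

\section{Introduction}

When a feedback loop is closed over a network, an attacker can open it by blocking transmissions. Such Denial-of-Service (DoS) attacks need not obey a probabilistic law. De Persis and Tesi \cite{DT} therefore proposed to constrain only their average frequency $1/\tau_D$ and the average fraction of time $1/T$ that they occupy. Suppose that transmissions are attempted every $\Delta$ seconds. Feng and Tesi \cite{FT} showed that a controller which receives the whole state of a stabilizable linear process, and is co-located with the actuators, can preserve stability whenever
\begin{equation}\label{bound}
\frac1T+\frac{\Delta}{\tau_D}<1 .
\end{equation}
This is optimal, since otherwise every transmission can be blocked. Their controller is a linear predictor, and it does not use the parameters of the attack.

A predictor must know the whole input of the process. In a large plant, the input is divided among several stations, each with its own sensors and its own outages. A station then knows neither what the others are doing nor how old their information is. An unstable mode may even be visible only to one station and controllable only by another. One might expect resilience to suffer, and the bounds obtained for interconnected and multi-agent systems in \cite{FTD,FI} are indeed smaller than one and depend on the dynamics.

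This paper shows that no such loss is necessary. We assume a known linear process, a common clock, stations co-located with their actuators, and a non-resonant period $\Delta$. The assignment of sensors and actuators to stations is arbitrary. If the stations can stabilize the process at all, then one linear decentralized controller stabilizes it under every attack that satisfies \eqref{bound} on each channel separately. The controller uses no communication links, acknowledgments or time stamps. The result is about what is achievable, and we make no attempt to keep the gains small.

The construction has to depart from the usual ones. We prove that if an exponentially unstable eigenvalue appears in no station's own input-output behavior, then predictors with state resetting fail to attain \eqref{bound}, and so do all periodic linear controllers of finite order.

Section II sets up the problem and relates it to earlier work. Section III constructs and analyzes the controller, and proves the negative result. Section IV works through an example, and Section V lists the remaining limitations.

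\subsection{Notation}
A prime denotes the transpose, and $\|\cdot\|$ is the Euclidean norm. Intervals such as $[a,b[$ are intervals of integers when they refer to discrete time. If $R\subseteq U$ are $A$-invariant subspaces, ``$A$ on $U/R$'' is the induced map. A map on the zero space counts as Hurwitz.

\section{The framework}

\subsection{Process dynamics and network}
The process is
\begin{equation}\label{process}
\dot x=Ax+\sum_{i=1}^N B_iu_i+d,\qquad y_c=C_cx+w_c,\quad c\in\mathcal C ,
\end{equation}
where $x\in\mathbb R^n$. The disturbance $d$ and the noises $w_c$ are unknown, and we collect them in a vector $w$. Each $y_c$ is a scalar and is sent over its own \emph{channel} $c$. The finite set $\mathcal C$ is partitioned into sets $\mathcal C_1,\dots,\mathcal C_N$. Station $i$ owns the channels in $\mathcal C_i$ and applies $u_i$ directly. A packet with several components is modeled by several channels under the same attack.

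Transmissions are attempted at $t_k=k\Delta$, $k=0,1,\dots$. If an attempt on $c$ succeeds, the owner of $c$ receives $y_c(t_k)$. Otherwise it receives nothing. All stations know the model and the time. No station observes the attempts or the inputs of another.

Let $R_i$ be the reachable subspace of $(A,B_i)$, and let $U_i$ be the unobservable subspace of $A$ with the outputs $C_c$, $c\in\mathcal C_i$. The \emph{graph} of the process has an edge $j\to i$ if $C_cR_j\neq\{0\}$ for some $c\in\mathcal C_i$. This means that $u_j$ affects a measurement of station $i$.

\subsection{Control objective}
A \emph{decentralized controller} is any deterministic rule by which each station computes its input on $[t_k,t_{k+1}[$ from the outcomes of its own attempts up to $t_k$ and the samples they delivered. It is \emph{linear} if, for every fixed record of outcomes, the input depends linearly on the samples.

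We use the stability notion of \cite{FT}. For every $x(0)$, all closed-loop signals must be bounded if $w$ is bounded, and must tend to zero if $w$ also tends to zero.

\subsection{Assumptions: time-constrained DoS and non-resonant sampling}
The attack on channel $c$ is a sequence of intervals, possibly reduced to single points. An attempt fails when it falls in one of them. Let $n_c(\tau,t)$ count the intervals that begin in $[\tau,t[$, and let $\Xi_c(\tau,t)$ be the part of $[\tau,t]$ under attack. We impose the constraints of \cite{DT,FT} on each channel.

\begin{assumption}[DoS frequency]\label{a1}
There are $\eta_c\ge0$ and $\tau_{D,c}>\Delta$ such that $n_c(\tau,t)\le\eta_c+(t-\tau)/\tau_{D,c}$ for $t\ge\tau\ge0$.
\end{assumption}

\begin{assumption}[DoS duration]\label{a2}
There are $\kappa_c\ge0$ and $T_c>1$ such that $|\Xi_c(\tau,t)|\le\kappa_c+(t-\tau)/T_c$ for $t\ge\tau\ge0$.
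\end{assumption}

An attack is \emph{admissible} if every channel satisfies these assumptions with some parameters for which
\begin{equation}\label{rho}
\rho_c:=\frac1{T_c}+\frac{\Delta}{\tau_{D,c}}<1 .
\end{equation}
Attacks on different channels are unrelated, so two channels need never work at the same time. A controller is \emph{maximally resilient} if the closed loop is stable under every admissible attack.

\begin{assumption}[Non-resonance]\label{a3}
No two distinct eigenvalues $\lambda,\tilde\lambda$ of $A$ satisfy $(\lambda-\tilde\lambda)\Delta\in2\pi\mathrm i\,\mathbb Q$.
\end{assumption}

This excludes at most countably many $\Delta$, and none if the eigenvalues of $A$ are real.

\subsection{Previous work and paper contribution}
Our starting point is the following result.

\begin{theorem}[Feng and Tesi \cite{FT}]\label{thm:FT}
A channel satisfying Assumptions \ref{a1} and \ref{a2} with $\rho_c<1$ suffers at most
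\[
q_c:=\frac{\kappa_c+\eta_c\Delta}{(1-\rho_c)\Delta}
\]
consecutive failures. If $N=1$, $(A,B_1)$ is stabilizable, and the whole state is sent in one packet, then a predictor that is reset at each successful transmission, combined with a stabilizing state feedback, is maximally resilient.
\end{theorem}

Later work treats a single controller that is remote \cite{FTremote}, uses quantized outputs \cite{Liu}, or reads several channels \cite{LuYang}. For several controllers, sufficient conditions are given in \cite{FTD,FI}. Distributed estimation under intermittent communication is solved in \cite{Mitra} by attaching to each message the age of its information.

Without attacks, decentralized stabilization is classical. Stations can signal to one another through the process \cite{KHY}, time-varying feedback can exploit this \cite{AM}, and the remaining obstructions are the unstable quotient fixed modes \cite{GA}. We use the following geometric condition, whose necessity and sufficiency are both proved below. Call a set $S$ of stations \emph{closed} if no edge leaves it. Put
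\[
R(S)=\sum_{j\in S}R_j,\qquad U(S)=\bigcap_{i\notin S}U_i ,
\]
where an empty sum is $\{0\}$ and an empty intersection is $\mathbb R^n$. If $S$ is closed, then $R(S)\subseteq U(S)$. The condition is
\begin{equation}\label{H}
A\text{ is Hurwitz on }U(S)/R(S)\text{ for every closed set }S. \tag{H}
\end{equation}
For a strongly connected graph, \eqref{H} says that the process is stabilizable and detectable when all inputs and outputs are pooled.

Under Assumption \ref{a3}, we prove that \eqref{H} is equivalent to the existence of a maximally resilient linear decentralized controller (Theorem \ref{thm:main}). This determines exactly which DoS parameters can be tolerated (Corollary \ref{cor}). Theorem \ref{thm:neg} is the negative result.

The difficulty is that $\max_cq_c$ is unknown. Signaling schemes such as that of \cite{KHY} follow a common timetable, which must be slow enough for the most heavily attacked station. Only that station knows how slow this is. It cannot simply tell the others, because the coefficients of a linear controller cannot depend on the values it receives. Our stations therefore never agree on a timetable. We borrow two ideas from distributed computing: timeouts that grow until they suffice \cite{DLS}, and a token that travels round a ring and returns only to the processor of highest rank \cite{CR}. The main work is to realize the second idea by linear operations, through the process, on samples chosen by the attacker.

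\section{Main results}

Sections III-A to III-C treat strongly connected, controllable and observable systems. Section III-D reduces the general case to this one, and Section III-E proves the negative result.

\subsection{Key lemma}
Write $F=e^{A\Delta}$ and $x(k)$ for $x(t_k)$. Then
\[
x(k+1)=Fx(k)+\sum_iv_i(k)+\bar d(k+1),
\]
where $v_i(k)\in R_i$ and $\bar d(k+1)$ are the effects of $u_i$ and $d$ over $[t_k,t_{k+1}[$. Station $i$ can produce any $v_i(k)\in R_i$ by applying
\begin{equation}\label{hold}
u_i(t)=B_i'e^{A'(t_{k+1}-t)}G_i^\dagger v_i(k),\qquad G_i=\int_0^\Delta e^{As}B_iB_i'e^{A's}\,ds ,
\end{equation}
where $\dagger$ is the pseudoinverse. By Assumption \ref{a3}, $\lambda\mapsto e^{\lambda\Delta}$ is injective on the spectrum of $A$. Hence $A$ is a polynomial in $F$, and $U_i$ is also the unobservable subspace of the sampled system.

Until Section III-D we consider a system
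\begin{equation}\label{core}
z(k+1)=Fz(k)+\sum_{i=1}^Nv_i(k)+\bar d(k+1),\qquad y_c(k)=C_cz(k)+w_c(k),
\end{equation}
with $z\in\mathbb R^n$, $n\ge1$, $v_i(k)\in R_i$, and the following properties.
\begin{itemize}
\item[(C1)] $F$ is invertible, and no quotient of two distinct eigenvalues of $F$ is a root of unity.
\item[(C2)] The subspaces $R_i$ are $F$-invariant and their sum is $\mathbb R^n$. The rows $C_cF^l$, with $c\in\mathcal C$ and $0\le l<n$, have rank $n$.
\item[(C3)] The graph is strongly connected.
\end{itemize}
By (C2), we can fix linear maps $\Pi_j:\mathbb R^n\to R_j$ and column vectors $h_{c,l}$ with
\begin{equation}\label{decomp}
\sum_j\Pi_j=I,\qquad \sum_{c,l}h_{c,l}C_cF^l=I .
\end{equation}

Let $\mathcal E$ be the space of real sequences on $\mathbb Z$ that satisfy the linear recurrence with characteristic polynomial $\det(sI-F)^2$. It is shift-invariant and contains the entries of $F^k$ and of $kF^k$. Choose $\gamma>0$ different from the modulus of every eigenvalue of $F$. Let $\mathcal G$ be the span of the sequence $\gamma^k$, and put $\mathcal W=\mathcal E\oplus\mathcal G$.

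The key lemma says that several signals from $\mathcal W$ can be multiplexed so that any sufficiently large set of samples separates them. Zeros of recurrence sequences were used to study observability under data losses in \cite{JKH}. We need the following theorem of Schmidt \cite{Schmidt}. Let $\mu_1,\dots,\mu_r$ be nonzero complex numbers such that $\mu_a/\mu_b$ is not a root of unity for $a\ne b$, and let $p_1,\dots,p_r$ be nonzero polynomials. Then the number of integers $k$ with $\sum_ap_a(k)\mu_a^k=0$ is bounded in terms of $\sum_a(1+\deg p_a)$ alone.

\begin{lemma}\label{lem:key}
Let $a$ range over a finite set. There are frequencies $\omega_a$ and a positive integer $\nu$ with the following properties. Every sequence of the form
\begin{equation}\label{Y}
f_0(k)+\sum_a\big[\cos(\omega_ak)f_a(k)+\sin(\omega_ak)\tilde f_a(k)\big],\qquad f_0\in\mathcal E,\quad f_a,\tilde f_a\in\mathcal W,
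\end{equation}
has only one such representation. It is determined by its values at any $\nu$ distinct integers.
\end{lemma}

\begin{proof}
Let $\Sigma$ consist of $\gamma$ and the eigenvalues of $F$. By (C1) and the choice of $\gamma$, no quotient of distinct elements of $\Sigma$ is a root of unity. The characteristic roots in \eqref{Y} belong to the list $\mu$, $\mu e^{\pm\mathrm i\omega_a}$, with $\mu\in\Sigma$. Choose the $\omega_a$ one at a time so that no quotient of two different entries of this list is a root of unity. Each choice must avoid only countably many values. The entries are then distinct, which gives uniqueness. Schmidt's theorem bounds the number of zeros of a nonzero sequence \eqref{Y} uniformly, and we take $\nu$ larger than this bound.
\end{proof}

\subsection{The decentralized controller}
The idea is as follows. Stations exchange signals by moving the state of the process along sinusoidal carriers. Each station works at a pace set by the longest outage it has suffered. It periodically sends its state estimate round a closed walk through all the stations, and orders a correction proportional to what comes back. A slower station erases this probe, so only the slowest stations order nonzero corrections. An order is shaped so that its effect does not depend on how long it takes to arrive.

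\subsubsection{Routes}
A \emph{route} is a directed walk $j_0\to\dots\to j_\ell$ in the graph, with $\ell\ge0$. It has one \emph{register} at each position, kept by the station at that position. The first register is the \emph{source} and the last is the \emph{terminal}. They coincide if $\ell=0$. The content of a register is a whole sequence, taken from a finite-dimensional space. By (C3) we can fix the following routes:
\begin{itemize}
\item for each channel $c$ and station $i$, a \emph{data route} from the owner of $c$ to $i$, with contents in $\mathcal E$;
\item for each station $i$, a \emph{probe route} from $i$ to $i$ that visits every station, with contents in $\mathcal G^n$;
\item for each pair $(i,j)$, including $i=j$, an \emph{order route} from $i$ to $j$, with contents in $\mathcal E^n$.
\end{itemize}
A vector-valued route stands for $n$ parallel scalar routes. Let $W$ be an integer larger than the number of registers on any route.

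Let $a$ range over the scalar registers that are not terminals, and take $\omega_a$ and $\nu$ from Lemma \ref{lem:key}. If station $j$ keeps $a$ and station $i$ keeps the next register, choose $c(a)\in\mathcal C_i$ and $b_a\in R_j$ with $C_{c(a)}b_a=1$. Let $r_a(k)$ be the value at $k$ of the sequence that $a$ contains at time $k$, and put $s_a(k)=\cos(\omega_ak)r_a(k)b_a$. Station $j$ applies
\begin{equation}\label{input}
v_j(k)=g_j(k+1)+\sum_{a\text{ kept by }j}\big[s_a(k+1)-Fs_a(k)\big],
\end{equation}
where the \emph{correction} $g_j\in R_j$ is defined below. In terms of $\xi=z-\sum_as_a$, system \eqref{core} becomes
\begin{align}
\xi(k+1)&=F\xi(k)+\sum_jg_j(k+1)+\bar d(k+1),\label{xi}\\
y_c(k)&=C_c\xi(k)+\sum_a(C_cb_a)\cos(\omega_ak)r_a(k)+w_c(k).\label{y}
\end{align}

\subsubsection{Levels}
Put $P_0=1$ and, for $m\ge1$,
\begin{equation}\label{lengths}
L_m=(\nu+3)P_{m-1}^2,\qquad \Lambda_m=WL_m,\qquad P_m=4N\Lambda_m .
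\end{equation}
Each term of the list $L_1,\Lambda_1,P_1,L_2,\dots$ divides the next. The \emph{level} of a station at time $k$ is the least $m\ge1$ such that none of its channels has suffered $P_{m-1}$ consecutive failures up to time $k$. Levels never decrease.

A station at level $m$ divides time into \emph{frames} of length $L_m$ and \emph{cycles} of length $P_m$. These begin at the multiples of their lengths. In the cycle beginning at $s$, the \emph{turn} of station $i$ is $[\theta_0,\theta_4[$, where
\[
\theta_p=s+\big(4(i-1)+p\big)\Lambda_m,\qquad p=0,\dots,4 .
\]

\subsubsection{Readings}
Consider a station at level $m$ during the frame $[t,t+L_m[$, and write $P=P_{m-1}$. The window $[t+3P,t+L_m[$ has at least $\nu P^2$ elements. It therefore contains at least $\nu P$ successes of each channel $c$ of the station, and some $\nu$ of these are congruent modulo $P$. The station selects $\nu$ such times by a fixed rule and fits a sequence \eqref{Y} to the corresponding samples by least squares. The fit is unique by Lemma \ref{lem:key}.

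The \emph{reading of the channel} is $f_0$. If $c=c(a)$, the \emph{reading of the register} $a$ is the $\mathcal G$-component of $f_a$ on a probe route, and its $\mathcal E$-component on any other route.

\subsubsection{Updates}
Station $i$, at level $m$, changes its registers only at multiples $\tau$ of $L_m$. It computes the change at time $\tau-1$, so \eqref{input} is causal. The times $\theta_p$ below refer to its own turn.
\begin{itemize}
\item[(U1)] Each register that is not a source takes the reading of the preceding register. Each data source takes the reading of its channel.
\item[(U2)] Let $\phi_c$ be the content at time $\theta_2-1$ of the terminal of the data route from $c$ to $i$, and put $\hat\xi(k)=\sum_{c,l}h_{c,l}\phi_c(k+l)$. At $\tau=\theta_2$, the probe source takes the sequence
\[
k\mapsto\gamma^{k-\theta_2}\hat\xi(\theta_2).
\]
It is left unchanged for $\theta_2<\tau<\theta_3$, and is set to zero at every other $\tau$.
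\item[(U3)] Let $p^-$ and $p^+$ be the contents of the probe terminal at times $\theta_2-1$ and $\theta_3-1$, and put $\zeta=p^+(\theta_2)-p^-(\theta_2)$. At $\tau=\theta_3$, the source of the order route to $j$ takes the sequence
\begin{equation}\label{order}
o_j(k)=\frac{k-\theta_3}{\Lambda_m}\,F^{k-\theta_2}\Pi_j\zeta .
\end{equation}
It is left unchanged for $\theta_3<\tau<\theta_4$, and is set to zero at every other $\tau$.
\item[(U4)] The correction $g_i(\tau)$ is the orthogonal projection onto $R_i$ of $\sum[o^{\rm new}(\tau)-o^{\rm old}(\tau)]$. The sum runs over the order terminals kept by $i$, with contents $o^{\rm new}$ at time $\tau$ and $o^{\rm old}$ at time $\tau-1$. At all other times $g_i=0$.
\end{itemize}
Registers start at zero. Samples are discarded at the end of each frame, and $p^-$ is discarded at $\theta_3$. Both are also discarded when the level changes, and any quantity that cannot be computed for this reason is replaced by zero.

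The levels and the selected sample times depend only on the outcomes of a station's own attempts. All other operations are linear. The controller is therefore linear and decentralized.

\subsection{Stability analysis}
Lemmas \ref{lem:prop}--\ref{lem:dead} concern an interval $[s-1,s+2P_M]$ on which no level changes and $\bar d$ and the $w_c$ vanish. Here $M$ is the largest level and $s$ is a multiple of $P_M$. At time $s-1$, the state $z$ and all stored values are arbitrary. Only frames and cycles inside $[s,s+2P_M[$ are considered.

The level of a register is that of its station. The \emph{default} of a probe or order route is the zero sequence. The default at time $k$ of a data route from channel $c$ is the sequence $l\mapsto C_cF^{l-k}\xi(k)$.

Call level $m$ \emph{exact} if the following holds for every frame $[\tau-L_m,\tau[$ and every register of level $m$ updated by (U1). At time $\tau$, the register takes the content at time $\tau-1$ of the nearest upstream register of level at least $m$. If there is none, it takes the default at time $\tau-1$. A level that no station has is exact trivially.

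\begin{lemma}\label{lem:prop}
Let $m\le M$, and suppose that levels $1,\dots,m$ are exact.
\begin{itemize}
\item[(a)] For each register of level at most $m$ there is a nondecreasing map $\varphi:\mathbb Z\to\mathbb Z$, with
\[
k-\Lambda_m+L_m\le\varphi(k)\le k,\qquad \varphi(k+L_m)=\varphi(k)+L_m ,
\]
such that the content of the register at time $k$ equals the content at time $\varphi(k)$ of a fixed object, its \emph{feeder}. This holds whenever $s\le\varphi(k)$ and $k\le s+2P_M$.
\item[(b)] The feeder is the nearest upstream register of level greater than $m$, if there is one. If there is none, the feeder on a data route is the default, and on any other route it is the source or the default. In the latter case it is the source if no register on the route has a higher level than the source.
\item[(c)] If $m<M$, the order sources of level $m$ are zero on $[s,s+2P_M]$.
\end{itemize}
\end{lemma}

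\begin{proof}
Consider a register of level $m'\le m$ updated by (U1). By exactness, its content at time $k$ is that of a fixed upstream register, or of the default, at time $L_{m'}\lfloor k/L_{m'}\rfloor-1$. This map of $k$ is nondecreasing, commutes with translation by $L_m$, and lowers $k$ by at most $L_m$. Repeat this step until it reaches the default, a probe or order source, or a register of level greater than $m$. At most $W-1$ steps are needed, and composing their maps gives (a).

No step passes over a register of level greater than $m$. On a probe or order route whose source has the highest level, no step leads to the default. This gives (b).

For (c), consider a cycle of a station at level $m$. Its probe route visits a station of higher level, so the feeder of its probe terminal has level greater than $m$. Such a register changes only at multiples of $P_m$, and is therefore constant during the cycle. Both $\varphi(\theta_2-1)$ and $\varphi(\theta_3-1)$ lie in the cycle. Hence $p^+=p^-$ and $\zeta=0$.
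\end{proof}

The next lemma shows that the attacker's choice of samples has no effect on the readings. A slow station may be allowed to sample only while faster stations are probing, so the proof must describe those probes at every instant of its window.

\begin{lemma}\label{lem:exact}
Every level is exact.
\end{lemma}

\begin{proof}
We use induction. Suppose that the levels below $m$ are exact and that some station has level $m$. Fix a frame $[t,t+L_m[$, and put $P=P_{m-1}$ and $I_r=[t+rP,t+L_m[$ for $r=1,2,3$.

Call a register \emph{fast} if its level is below $m$, and \emph{slow} otherwise. Slow registers are constant during the frame. If $m=1$, there are no fast registers. If $m>1$, Lemma \ref{lem:prop} applies to them with $m-1$ in place of $m$, and gives $k-P<\varphi(k)\le k$. Thus, on $I_1$, a fast register with a slow register upstream has the constant content of the nearest such register. It remains to examine the fast registers with no slow register upstream.

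\emph{Order routes.} These registers vanish on $I_1$, because fast order sources vanish by Lemma \ref{lem:prop}(c). All order registers are therefore constant on $I_1$. By (U4) and \eqref{xi}, $\xi$ moves freely on $I_1$. Consequently the default of each data route is the same sequence at all times in $I_1$.

\emph{Data routes.} On $I_2$, these registers contain this default. In particular, all data registers are constant on $I_2$.

\emph{Probe routes.} If the feeder is the default, the register vanishes on $I_1$. Otherwise the feeder is the source, which is fast. Both $t$ and $P$ are multiples of the cycle length of the station that keeps the source. This station uses the same sequence $\hat\xi\in\mathcal E^n$ in all its cycles inside $I_2$. For $k\in I_3$ we have $\varphi(k)\in I_2$, so the value that the register transmits at $k$ is either zero or
\[
\gamma^{k-\theta}\hat\xi(\theta),
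\]
where $\theta$ is the time at which that probe was loaded. Since $\varphi(k+P)=\varphi(k)+P$, both the choice between these two cases and the number $k-\theta$ depend only on $k$ modulo $P$. On each residue class in $I_3$, the transmitted value therefore agrees with a constant multiple of a shift of $\hat\xi$. That sequence lies in $\mathcal E^n$, so its $\mathcal G$-component is zero.

Now restrict \eqref{y} to the times of $I_3$ in one residue class modulo $P$. By the above, $y_c$ agrees there with a sequence of the form \eqref{Y}. Its term $f_0$ is the default for channel $c$, and $f_a$ is $C_cb_a$ times the element of $\mathcal W$ just found for register $a$. By Lemma \ref{lem:key}, the fit returns this sequence. Since $C_{c(a)}b_a=1$, each reading is the one that exactness requires.
\end{proof}

\begin{lemma}\label{lem:dead}
At time $s+2P_M$, the state $z$ and all stored values are zero.
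\end{lemma}

\begin{proof}
Drop the subscript $M$, and call the stations at level $M$ \emph{leaders}. By Lemmas \ref{lem:prop} and \ref{lem:exact}, the other stations send only zero orders. We apply Lemma \ref{lem:prop} with $m=M$, so every register follows its feeder with a delay of at most $\Lambda-L$.

Divide $[s,s+2P[$ into the $2N$ turns of level $M$, whether or not they belong to leaders. In any such turn, all order sources vanish on $[\theta_0,\theta_3[$. Hence all order registers vanish on $[\theta_1,\theta_3[$, and $\xi$ moves freely there. At time $\theta_2-1$, every data register therefore contains the default determined by this free motion. If the turn belongs to a leader, \eqref{decomp} gives $\hat\xi(\theta_2)=\xi(\theta_2)$. The feeder of the leader's probe terminal is its own source. Thus $p^-=0$, $p^+(\theta_2)=\xi(\theta_2)$, and
\begin{equation}\label{zeta}
\zeta=\xi(\theta_2).
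\end{equation}

Take a leader's turn in the first cycle. The terminal of its order route to $j$ is fed by the source. Let $\tau$ be the least $k$ with $\varphi(k)\ge\theta_3$. Then $\theta_3\le\tau<\theta_4$. Since $\varphi(k+\Lambda)=\varphi(k)+\Lambda$, the terminal contains $o_j$ on $[\tau,\tau+\Lambda[$, and zero on the rest of $[\theta_1,\theta_4+\Lambda]$. The values of $o_j$ lie in $R_j$. Station $j$ therefore makes the two corrections $o_j(\tau)$ and $-o_j(\tau+\Lambda)$. By \eqref{order}, their joint effect at $k=\theta_4+\Lambda$ is
\begin{equation}\label{cancel}
F^{k-\tau}o_j(\tau)-F^{k-\tau-\Lambda}o_j(\tau+\Lambda)=-F^{k-\theta_2}\Pi_j\zeta ,
\end{equation}
whatever the value of $\tau$. No other correction is made between $\theta_2$ and $k$. Summing over $j$ and using \eqref{decomp} and \eqref{zeta} gives $\xi(\theta_4+\Lambda)=0$.

The time $\theta_4+\Lambda$ is the time $\theta_1$ of the next turn. By \eqref{zeta}, a turn with $\xi(\theta_1)=0$ produces only zero orders. Hence $\xi$ and all order registers vanish on $[s+P+\Lambda,s+2P]$. The data registers then vanish from $s+P+2\Lambda-L$ on. A probe is held for at most $\Lambda$ steps, so the probe sources vanish from $s+P+3\Lambda$ on. All probe registers vanish from $s+P+4\Lambda\le s+2P$ on. Thus $z(s+2P)=0$. At that time every station begins a cycle, so it stores no sample and no $p^-$.
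\end{proof}

We now allow disturbances and changes of level. Represent the content of a register at time $k$ by its values at $k,\dots,k+2n$, and do the same for $p^-$. These values determine an element of $\mathcal W$. Let $X(k)$ collect $z(k)$ and all stored values, and let $\bar w(k)$ collect $\bar d(k)$ and the $w_c(k)$, with $\bar d(0)=0$.

\begin{lemma}\label{lem:fir}
For every $q$ there are $K$ and $\Gamma_0$ such that, under any attack in which no channel suffers more than $q$ consecutive failures,
\[
\|X(k)\|+\sum_i\|v_i(k)\|\le\Gamma_0\Big(\mathbf 1_{\{k<K\}}\|X(0)\|+\max_{\max\{0,k-K\}\le l\le k}\|\bar w(l)\|\Big)\qquad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{proof}
A level $m\ge2$ can be reached only if $P_{m-2}\le q$. So the levels are bounded by some $\bar M$ depending on $q$, and they change at most $N\bar M$ times in total.

For a fixed attack, $X(k+1)$ and $v_i(k)$ are linear in $X(k)$, $w_c(k)$ and $\bar d(k+1)$. We check that the coefficients are bounded in terms of $\bar M$. The space of sequences \eqref{Y} is shift-invariant. Relative to the start of a frame, the fit therefore depends only on the level and the positions of the selected samples, and there are finitely many cases. Changing the time origin only shifts and rotates each pair $(f_a,\tilde f_a)$. All other operations use fixed matrices, sinusoids, and extrapolation over boundedly many steps.

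Put $K=(N\bar M+1)(3P_{\bar M}+3)$. Any $K$ consecutive instants include $3P_{\bar M}+3$ consecutive instants with constant levels. These contain an interval of the kind considered in Lemma \ref{lem:dead}. Hence every product of $K$ consecutive transition matrices is zero. The bound follows from the variation of constants formula.
\end{proof}

\subsection{Maximal resilience for general processes}

\begin{theorem}\label{thm:main}
Consider the process \eqref{process} and the network of Section II-A, and let Assumption \ref{a3} hold. The following are equivalent.
\begin{itemize}
\item[(i)] Some decentralized controller, possibly nonlinear, gives $x(t)\to0$ for every $x(0)$ when there is no attack and $w=0$.
\item[(ii)] Condition \eqref{H} holds.
\item[(iii)] There is a maximally resilient linear decentralized controller.
\end{itemize}
If they hold, the controller in (iii) can be chosen so that, under every admissible attack,
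\begin{equation}\label{iss}
\|x(t)\|+\sum_i\|u_i(t)\|\le\Gamma\Big(e^{-\beta t}\|x(0)\|+\sup_{0\le s\le t}e^{-\beta(t-s)}\|w(s)\|\Big).
\end{equation}
The same bound holds for the stored values. The controller and the rate $\beta>0$ depend only on the process and $\Delta$. The constant $\Gamma$ depends on the attack only through $q=\max_cq_c$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

\emph{(i) implies (ii).} Let $S$ be closed and $x_0\in U(S)$. Compare the solutions that start from $x_0$ and from $0$. Suppose that the stations outside $S$ have applied the same inputs in both up to $t_k$. The difference of the two states then lies in $e^{At_k}x_0+R(S)\subseteq U(S)$. So these stations receive the same samples at $t_k$, and apply the same inputs up to $t_{k+1}$. By induction, the difference equals $e^{At}x_0$ modulo $R(S)$ for all $t$. It tends to zero by (i), which proves \eqref{H}.

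\emph{(ii) implies (iii).} Order the strongly connected components $V_1,\dots,V_r$ of the graph so that each $S_l=V_1\cup\dots\cup V_l$ is closed. Put $S_0=\emptyset$, $R^l=R(S_l)$ and $U^l=U(S_l)$. Then $R^0=\{0\}$, $U^r=\mathbb R^n$, and $R^{l-1}\subseteq R^l\cap U^{l-1}$. Define
\[
Z_l=R^l/(R^l\cap U^{l-1}).
\]
The outputs of $V_l$ vanish on $U^{l-1}$, so the stations of $V_l$ define a system of the form \eqref{core} on $Z_l$. The images of the $R_j$, $j\in V_l$, span $Z_l$. A vector of $R^l$ that is unobservable from $V_l$ lies in $U^l\cap\bigcap_{i\in V_l}U_i=U^{l-1}$. The edges within $V_l$ are unchanged. With Assumption \ref{a3}, this gives (C1)--(C3).

Let the stations of $V_l$ run the controller of Section III-B for this system. They lift each $v_j$ to $R_j$ by a fixed linear map and realize it by \eqref{hold}. If $Z_l=\{0\}$, they apply no input.

By \eqref{H}, there is $\beta>0$ such that the eigenvalues of $A$ on every $U^l/R^l$ have real part less than $-\beta$. Fix an admissible attack. By Theorem \ref{thm:FT}, no channel suffers more than $q$ consecutive failures. Let $\varepsilon(k)$ be the term in parentheses in \eqref{iss} at $t=t_k$. Call a sequence \emph{tame} if its norm is at most a constant times $\varepsilon(k)$, where the constant depends only on the process, $\Delta$ and $q$. The sequences $\bar d$ and $w_c$ are tame. Since $\varepsilon(k-1)\le e^{\beta\Delta}\varepsilon(k)$, tameness is preserved by bounded delays and by linear filters of spectral radius less than $e^{-\beta\Delta}$.

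We prove by downward induction on $l$ that $x$ modulo $U^l$, and the $v_j$ with $j\notin S_l$, are tame. For $l=r$ there is nothing to prove. Assume the claim for $l$.

Modulo $R^l$, the state is driven only by tame inputs. Its component in $U^l/R^l$ obeys a recursion of spectral radius less than $e^{-\beta\Delta}$, driven by these inputs and by $x$ modulo $U^l$. Hence
\begin{equation}\label{tame}
x\text{ modulo }R^l\text{ is tame}.
\end{equation}
Suppose that $l\ge1$. Let $\Theta$ be a projection onto $R^l$, and let $z$ be the class of $\Theta x$ in $Z_l$. By \eqref{tame}, $(I-\Theta)x$ is tame. The inputs of $S_{l-1}$ lie in $R^{l-1}$ and do not affect $z$. So $z$ and the outputs of $V_l$ satisfy \eqref{core} with tame disturbance and noise. By Lemma \ref{lem:fir}, $z$ is tame, and so are the inputs and stored values of $V_l$. Finally, $x$ modulo $U^{l-1}$ is a linear function of $z$ and $(I-\Theta)x$. This proves the claim for $l-1$.

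For $l=0$, the claim and \eqref{tame} show that $x$ and all $v_j$ are tame. Using \eqref{hold} and integrating \eqref{process} between sampling instants gives \eqref{iss}, which implies stability.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption \ref{a3} hold, and fix $T_c>1$ and $\tau_{D,c}>\Delta$ for each channel. The following are equivalent.
\begin{itemize}
\item[(i)] Some decentralized controller gives stability under all attacks that satisfy Assumptions \ref{a1} and \ref{a2} with these parameters and arbitrary $\eta_c,\kappa_c$.
\item[(ii)] Condition \eqref{H} holds after the channels with $\rho_c\ge1$ are deleted.
\end{itemize}
\end{corollary}

\begin{proof}
If (ii) holds, ignore those channels and apply Theorem \ref{thm:main}. For the converse, by the same theorem it suffices to show that a channel with $\rho_c\ge1$ can be blocked completely.

Drop the index $c$, and put $h_j=\Delta\lfloor j\tau_D/\Delta\rfloor$. The intervals $[h_j,\,h_{j+1}-\Delta+2^{-j-1}\Delta[$, $j\ge0$, cover every attempt. Since $j\tau_D-\Delta<h_j\le j\tau_D$, at most $2+(t-\tau)/\tau_D$ of them begin in $[\tau,t[$. At least $(t-\tau)/\tau_D-3$ of the $h_j$ lie in $[\tau+\Delta,t]$, and each of these is preceded by an attack-free interval of length $(1-2^{-j})\Delta$. Therefore
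\[
|\Xi(\tau,t)|\le4\Delta+(1-\Delta/\tau_D)(t-\tau)\le4\Delta+(t-\tau)/T .
\]
The attack satisfies Assumptions \ref{a1} and \ref{a2} with $\eta=2$ and $\kappa=4\Delta$.
\end{proof}

\begin{remark}[Communication links]
A noisy, attacked link from $j$ to $i$ can be made part of the process. Append a state $\sigma$ with $\dot\sigma=-p\sigma+\tilde u$, give $\tilde u$ to station $j$, and give station $i$ a channel that reads $\sigma$. Assumption \ref{a3} is preserved if $p>0$ and $-p$ is not the real part of an eigenvalue of $A$. Theorem \ref{thm:main} thus covers distributed, multi-hop and remote architectures, provided that each actuator is driven directly by a station.
\end{remark}

\begin{remark}[Digital implementation]
The input \eqref{hold} can be replaced by one that is constant on intervals of length $\delta=\Delta/b$, for any integer $b\ge n$. Indeed, Assumption \ref{a3} implies that $A$ is a polynomial in $e^{A\delta}$. Applied to conjugate eigenvalues, it also implies that $\int_0^\delta e^{As}ds$ is invertible. Hence $b$ such steps reach all of $R_i$.
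\end{remark}

\begin{remark}[Resonance]
Assumption \ref{a3} cannot be dropped. Take one station with $\dot x_1=x_2$, $\dot x_2=-x_1+u$, $y=x_1$ and $\Delta=\pi/2$. The sampled system is controllable and observable. Pulses at the odd attempts form an admissible attack. Under it, the initial states $0$ and $(0,1)'$ give the same samples, and the difference of their solutions does not decay.
\end{remark}

\subsection{Controllers with a bounded memory of the attack}
Our stations remember the longest outage they have ever suffered, whereas the predictor of \cite{FT} keeps no such record. We now show that controllers of the latter kind are not sufficient.

Say that a linear decentralized controller has \emph{bounded memory} if, for some integer $p\ge1$, each station $i$ has the following form. It has a state $\chi_i$ of fixed finite dimension. The pair $(\chi_i(k+1),v_i(k))$ is a linear function of $\chi_i(k)$ and the samples received at $k$. The coefficients depend only on $k$ modulo $p$ and on the outcomes of the station's attempts at $k-p+1,\dots,k$. Attempts at negative times count as failed. This class contains analog and digital predictors with state resetting, and all periodic linear sampled-data controllers of finite order.

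\begin{theorem}\label{thm:neg}
Let Assumption \ref{a3} hold. Suppose that $A$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$ such that, for every $i$, $\lambda$ is not a pole of the transfer matrix from $u_i$ to $(y_c)_{c\in\mathcal C_i}$. Then for every bounded-memory controller there is an admissible attack, with a periodic pattern of failures, under which the closed loop is internally unstable. That is, with $w=0$, some initial state of the process and the stations gives an exponentially growing solution.
\end{theorem}

\begin{proof}
Divide time into blocks of $2p$ steps. In a block of type $0$, every attempt fails. In a block of type $i\ge1$, the attempts of station $i$ in the first $p$ steps succeed, and all others fail. The transition matrix of $(x,\chi_1,\dots,\chi_N)$ over a block depends only on its type. Call these matrices $\Phi_0,\dots,\Phi_N$, and regard them as complex.

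Call a word $i_1\dots i_r$ \emph{full} if it contains each of the letters $1,\dots,N$. For a full word and integers $l_1,\dots,l_r\ge0$, the matrix
\begin{equation}\label{mono}
\Phi_{i_1}\Phi_0^{l_1}\cdots\Phi_{i_r}\Phi_0^{l_r}
\end{equation}
is the monodromy matrix of a periodic pattern in which every channel sometimes succeeds. Such a pattern comes from an admissible attack. To see this, cover each maximal run of $\ell$ failures by one interval of length $(\ell-1+\epsilon)\Delta$. As $\epsilon\to0$, the resulting $\rho_c$ tends to the fraction of failed attempts, which is less than one.

Suppose that the theorem is false. Then every matrix \eqref{mono} has spectral radius at most one, so their traces are bounded.

Put $\mu=e^{2p\lambda\Delta}$, so that $|\mu|>1$. Let $\Pi$ be the spectral projector of $\Phi_0$ for $\mu$, and let $E$ be its range. Since $\Phi_0$ is block triangular,
\[
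\dim E=d_0+d_1+\dots+d_N ,
\]
where $d_0\ge1$ is the multiplicity of $\mu$ in $F^{2p}$, and $d_i$ is its multiplicity in the diagonal block of station $i$. Let $\Psi$ be the matrix that inverts $\Phi_0$ on $E$ and vanishes on $\ker\Pi$. It equals $\Pi$ times a polynomial in $\Phi_0$. Define $J_i:E\to E$ by $J_i=\Pi\Phi_i\Psi$. We bound the multiplicities of the eigenvalue zero of the $J_i$ from below and from above.

\emph{Lower bound.} Suppose that $\operatorname{tr}(Y\Phi_0^l)$ is bounded in $l$ for some matrix $Y$. Its generating function then has no pole at $1/\mu$. Hence $\operatorname{tr}(Y\Pi\Phi_0^l)=0$ for all $l$, and so $\operatorname{tr}(Y\Psi)=0$. Applying this to $l_1,\dots,l_r$ in \eqref{mono} in turn gives
\[
\operatorname{tr}(J_{i_1}\cdots J_{i_r})=0\qquad\text{for every full word}.
\]
In the unital algebra generated by $J_1,\dots,J_N$, let $\mathcal I_i$ be the two-sided ideal generated by $J_i$. Each element of the ideal $\mathcal I_1\cdots\mathcal I_N$ is a linear combination of full words. All its positive powers therefore have trace zero, so it is nilpotent.

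Take a composition series of $E$ for this algebra. By Burnside's theorem \cite{RR}, the algebra acts on each irreducible factor as the full matrix algebra, which is simple. If no $J_i$ acted as zero on some factor, every $\mathcal I_i$ would act there as the full matrix algebra. Their product would then contain an element acting as the identity, which is not nilpotent. So on each factor some $J_i$ is zero. Consequently the algebraic multiplicities of the eigenvalue zero of $J_1,\dots,J_N$ add up to at least $\dim E$.

\emph{Upper bound.} Let $\mathcal R_i$ consist of the states with $x\in R_i$ and $\chi_j=0$ for $j\ne i$. Let $\mathcal U_i\subseteq\mathcal R_i$ consist of those with $x\in R_i\cap U_i$ and all $\chi_j=0$. Both subspaces are invariant under $\Phi_0$ and $\Phi_i$. These two matrices agree on $\mathcal U_i$, because station $i$ then receives only zeros. They also agree modulo $\mathcal R_i$, because the other stations receive nothing.

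Hence $J_i-I=\Pi(\Phi_i-\Phi_0)\Psi$ maps $E$ into $\Pi\mathcal R_i$ and vanishes on $\Pi\mathcal U_i$. The number of its nonzero eigenvalues is at most $\dim\Pi\mathcal R_i-\dim\Pi\mathcal U_i$, which is the multiplicity of $\mu$ for $\Phi_0$ on $\mathcal R_i/\mathcal U_i$. By hypothesis, $\lambda$ is not an eigenvalue of $A$ on $R_i/(R_i\cap U_i)$. By Assumption \ref{a3}, no other eigenvalue of $A$ gives rise to $\mu$. So this multiplicity is $d_i$, and $J_i$ has the eigenvalue zero at most $d_i$ times.

The two bounds give $d_0+\sum_{i\ge1}d_i\le\sum_{i\ge1}d_i$, which contradicts $d_0\ge1$.
\end{proof}

\section{Example}

Consider, with disturbances and noise omitted,
\[
\dot x_1=x_1+u_2,\qquad \dot x_2=-x_2+u_1,\qquad y_1=x_1,\qquad y_2=x_2 ,
\]
where station $i$ reads $y_i$ and applies $u_i$. Station 1 sees the unstable mode but cannot move it. Station 2 can move it but does not see it. The eigenvalues are real, so Assumption \ref{a3} holds for every $\Delta$.

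A single controller that reads $y_1$ and applies $u_2$ would be maximally resilient with a scalar predictor, by Theorem \ref{thm:FT}. With two stations, both local transfer functions are zero. By Theorem \ref{thm:neg}, no pair of bounded-memory controllers, of any finite orders, keeps the loop internally stable under all admissible attacks. On the other hand, the graph is $1\rightleftarrows2$ and the pooled system is controllable and observable. So \eqref{H} holds, and Theorem \ref{thm:main} gives one linear controller that works whenever $\rho_1<1$ and $\rho_2<1$. Deleting either channel violates \eqref{H}, so by Corollary \ref{cor} this region is exact.

Suppose that station 1 has suffered much longer outages and has the higher level. Its probe passes through station 2 and returns. It then holds the order \eqref{order} for many frames of station 2. Station 2 does not know the pace of station 1, and it reads the same order many times. It reacts only when the order appears, at some time $\tau$, and when it disappears. With $a=e^\Delta$, its two corrections to $x_1$ are
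\[
\frac{\tau-\theta_3}{\Lambda}\,a^{\tau-\theta_2}\zeta_1
\qquad\text{and}\qquad
-\frac{\tau+\Lambda-\theta_3}{\Lambda}\,a^{\tau+\Lambda-\theta_2}\zeta_1 .
\]
Together they cancel the free motion $a^{k-\theta_2}\zeta_1$ exactly, for every $\tau$. If station 2 has the higher level, it erases the probes of station 1 and the roles are reversed. Neither station changes its coefficients according to which case holds.

\section{Concluding remarks}

For a known linear process with non-resonant sampling and a common clock, dividing the sensors and actuators among stations can affect whether stabilization is possible. When it is possible, the tolerable DoS frequency and duration on each channel are the same as for a single controller with full state information. One linear controller attains this bound for all attacks, although bounded-memory controllers in general do not.

The construction is not meant for direct use. The integer $\nu$ comes from a number-theoretic bound, the storage grows with the longest outage, and $\Gamma$ may be very large. We have not determined the smallest achievable gain. Resonant sampling periods and stations without a common clock also remain open.

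\end{document}
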